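\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\uq}{\underline{q}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\WADD}{\mathrm{WADD}}

\begin{document}

\title{A Short Proof and a Corrected Constant for the Network Information Projection Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the network information projection test of Sargun and Koksal, which detects a change to unknown distributions at an unknown set of sensors. Their main theorem states that the test is asymptotically optimal for Lorden's criterion up to an explicit multiplicative constant. We prove optimality up to a constant, for all concave Lipschitz local statistics, with one union bound for false alarms and one block argument for the delay. The constant originally stated is false in general, as we show with a binary example. Our proof gives a corrected constant, which that example attains. It also recovers the original constant in every instance of the model if the second stage of the test is switched off, and under an explicit condition if the second stage is kept.
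\end{abstract}

\section{Introduction}
Quickest change detection (QCD) asks how soon a change in the law of a data stream can be announced when false alarms must be rare. For known distributions, the classical answer is Page's cumulative sum (CUSUM) rule \cite{page}, whose asymptotic minimax optimality is due to Lorden \cite{lorden}. Two departures from that setting concern us: the post-change distribution is unknown, and the data come from a network in which only some sensors are affected.

For unknown post-change distributions, Lai \cite{lai} has analyzed generalized and mixture likelihood ratio rules, and the authors of \cite{minimax} have obtained robust rules from least favorable distributions. More recently, \cite{edetectors} has given nonparametric rules with martingale false alarm guarantees, and \cite{mismatched} has studied CUSUM with a score other than the log-likelihood ratio. For networks with known local distributions, Mei \cite{mei} has handled an unknown set of affected sensors by adding local CUSUM statistics.

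Sargun and Koksal \cite{network} have treated both uncertainties together, extending their single sensor test \cite{outlier}. Their network information projection test (NIPT) restarts a CUSUM whenever a threshold crossing resembles the most likely false alarm. Their analysis begins with a renewal identity. The run length is then estimated through Wald's identity and conditional probabilities of restarting, and the delay through a reduction to an immediate change and two exponential tail estimates.

We avoid these steps by looking at single windows of samples. A window that raises an alarm has an unlikely empirical distribution, whatever restarts came before it. After the change, two typical blocks of samples force an alarm, whatever state the test was in. The tools are standard. The information inequalities below are all used in \cite{network,outlier}, and \cite[Theorem 1]{outlier} is a fixed window version of our false alarm estimate. Bounding a delay by repeated blocks is a familiar device, used for example in \cite{lai}.

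This paper makes the following contributions.
\begin{enumerate}
\item We give a short proof that the NIPT is asymptotically optimal up to a constant. It yields the delay theorem \cite[Theorem 5]{network} in full. It covers all concave Lipschitz statistics, while the run length proof in \cite{network} is written for linear ones.
\item We show that the run length exponent in \cite[Theorem 2]{network} and the resulting constant in \cite[Corollary 6]{network} are false under their stated hypotheses. We therefore prove corrected forms of these two statements, and show by example that the corrected constant is attained.
\item We recover the original constant in every instance by setting the second stage thresholds to zero. We also recover it with thresholds allowed in \cite{network} under one additional condition.
\end{enumerate}

\section{Model and Problem Statement}
We use the model of \cite{network}. Sensor \(j\in\{1,\dots,J\}\) observes letters from a finite alphabet \(\mathcal{A}_j\), independently over time and across sensors. Its known initial distribution is \(f_{j,0}\). From an unknown time \(t_1\) on, each sensor in an unknown nonempty set \(\mathcal{J}\) samples from an unknown distribution \(f_{j,1}\) instead. For each \(j\) we are given a concave function \(q_j\) on the distributions over \(\mathcal{A}_j\), which is \(L_j\)-Lipschitz in the \(l_1\) norm, and a number \(\uq_j\) such that
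\[
q_j(f_{j,0})=0<\uq_j\leq q_j(f_{j,1}).
\]

Let \(X_k\) be the vector observed at time \(k\). It takes values in the product alphabet \(\mathcal{A}\), of size \(m\), and has law \(f_0\) for \(k<t_1\) and \(f_1\) for \(k\geq t_1\). We write \(X_l^k=(X_l,\dots,X_k)\) and call the empirical distribution \(\hat f_{X_l^k}\) of this window its \emph{type}. The Kullback--Leibler divergence in nats is \(I(\cdot\|\cdot)\), and the subscript \(\infty\) indicates that no change occurs.

The average run length and the worst average detection delay of a stopping time \(t\) are \(\ARL(t)=E_\infty t\) and
\[
\WADD(t)=\sup_{f_1,t_1}\esssup E_{f_1,t_1}\big((t-t_1+1)^+\,\big|\,X_1^{t_1-1}\big),
\]
where the supremum over \(f_1\) includes the choice of \(\mathcal{J}\). Lorden's problem is to minimize the WADD subject to \(\ARL\geq\gamma\). By \cite[Theorem 3]{lorden}, the minimum is at least \((1-o(1))\log\gamma/I(f_1\|f_0)\) as \(\gamma\to\infty\), for each possible \(f_1\) of finite divergence. Provided there is such an \(f_1\), a delay of \(O(\log\gamma)\) is thus optimal up to a constant.

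\section{Network Information Projection Test}

\subsection{Global statistic}
For a distribution \(f\) on \(\mathcal{A}\) with marginals \(f_j\), let \(q(f)=\sum_jq_j(f_j)\). Taking a marginal is linear and does not increase \(l_1\) distances, so \(q\) is concave and \(L\)-Lipschitz with \(L=\sum_jL_j\). Fix \(0<\kappa<\min_j\uq_j\) and put \(\uq=\min_j\uq_j-\kappa\). Then
\begin{equation}\label{eq:drift}
q(f_0)=0,\qquad q(f_1)-\kappa\geq\uq.
\end{equation}
The \emph{score} of a window of length \(n\) and type \(f\) is \(n(q(f)-\kappa)\). The empty window has score zero.

\subsection{Algorithm}
The test has a first stage threshold \(c>0\), called \(c^S\) in \cite{network}, and second stage thresholds \(c_n^D\geq0\). Whenever the constraint is feasible, let
\[
f_n^*\in\argmin_{f:\ q(f)\geq\kappa+c/n}I(f\|f_0).
\]
At time \(k\), consider the windows that end at \(k\) and start after the latest reset, time \(0\) counting as a reset. Select one of largest score, breaking ties by any fixed rule, and let \(n\) and \(f\) be its length and type. If its score is at least \(c\), we call \(k\) a \emph{crossing}. A crossing is an \emph{alarm} if \(I(f\|f_n^*)\geq c_n^D\) and a \emph{reset} otherwise. The NIPT stops at the first alarm, \(t_I\).

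\subsection{Previously stated guarantees}
Let \(h:\mathcal{A}\to\mathbb{R}\) and \(v^*>0\) satisfy
\begin{equation}\label{eq:vstar}
q(f)\leq E_fh\ \text{ for all }f,\qquad E_\infty e^{v^*(h(X_1)-\kappa)}=1.
\end{equation}
In \cite{network}, \(v^*\) is defined with \(h(a)=\sum_ja_j\), which corresponds to the case where the \(q_j\) are means. Other expectations and the variance are handled there by changing \(h\). We allow any pair satisfying \eqref{eq:vstar}.

For \(\rho\in(0,1)\), the threshold conditions in \cite{network} are
\begin{align}
c_n^D&=0&&\text{for }n\leq(1+\rho)c/\uq,\label{eq:short}\\
c_n^D&=c^D\geq\tfrac{(2-\rho)^2\kappa^2}{2(1-\rho)^2L^2}&&\text{for }n>(1-\rho)c/\kappa.\label{eq:long}
\end{align}
They are compatible if \(\kappa<\uq\) and \(\rho\) is small. Theorem 2 of \cite{network} asserts that \eqref{eq:long} implies
\begin{equation}\label{eq:claimarl}
\ARL(t_I)\geq\exp\big((v^*+2\kappa/L^2-o(1))c\big).
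\end{equation}
Corollary 6 of \cite{network} asserts that, under both conditions, \(\ARL(t_I)\geq\gamma\) is achieved with
\begin{equation}\label{eq:claim}
\WADD(t_I)\leq\frac{(1+o(1))\log\gamma}{\uq\,(v^*/2+\kappa/L^2)}.
\end{equation}
The limits are \(c\to\infty\) and then \(\rho\to0\).

\section{Quickest Change Detection over Sensor Networks}
We use three textbook facts \cite[Sections 11.1 and 11.6]{elements}.
\begin{itemize}
\item \emph{Method of types.} There are at most \((n+1)^m\) types of length \(n\). The probability that \(n\) independent samples from \(f_0\) have type \(f\) is at most \(e^{-nI(f\|f_0)}\).
\item \emph{Pinsker's inequality.} \(I(f\|f_0)\geq\frac12\|f-f_0\|_1^2\).
\item \emph{Pythagorean inequality.} If \(f^*\) minimizes \(I(\cdot\|f_0)\) over a closed convex set containing \(f\), then \(I(f\|f_0)\geq I(f^*\|f_0)+I(f\|f^*)\).
\end{itemize}

We begin by comparing score with divergence. Put
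\[
v=\max\{v^*,\,2\kappa/L^2\}.
\]
If no pair \eqref{eq:vstar} is given, take \(v=2\kappa/L^2\).

\begin{lemma}\label{lem:rate}
Every distribution \(f\) on \(\mathcal{A}\) satisfies
\[
I(f\|f_0)\geq\frac{q(f)^2}{2L^2}\quad\text{and}\quad I(f\|f_0)\geq v\,(q(f)-\kappa).
\]
\end{lemma}
\begin{proof}
The first bound follows from Pinsker's inequality and \(|q(f)|\leq L\|f-f_0\|_1\). Since \(x^2\geq4\kappa(x-\kappa)\), it gives the second with \(2\kappa/L^2\) in place of \(v\). By \eqref{eq:vstar}, \(g=f_0e^{v^*(h-\kappa)}\) is a distribution, so also
\[
I(f\|f_0)=I(f\|g)+v^*(E_fh-\kappa)\geq v^*(q(f)-\kappa).\qedhere
\]
\end{proof}

For \(\beta>0\), define
\[
w(\beta)=\inf_{f:\ q(f)-\kappa\geq\beta}\ \frac{I(f\|f_0)}{q(f)-\kappa}.
\]
This is the least divergence per unit of score among distributions that gain at least \(\beta\) per sample. By Lemma \ref{lem:rate}, \(w(\beta)\geq v\).

\subsection{Average run length}
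The following bound applies to all thresholds, since \(d=0\) is allowed and gives \(\theta=v\).

\begin{theorem}\label{thm:arl}
Fix \(\beta>0\) and \(d\geq0\). If \(c_n^D\geq d\) for all \(n>c/\beta\), then, as \(c\to\infty\),
\[
\ARL(t_I)\geq e^{(\theta-o(1))c},\qquad\theta=\min\{w(\beta),\,v+d/\beta\}.
\]
\end{theorem}
\begin{proof}
Suppose a window of length \(n\) and type \(f\) raises an alarm. If \(n\leq c/\beta\), then \(q(f)-\kappa\geq c/n\geq\beta\), so \(nI(f\|f_0)\geq w(\beta)c\). If \(n>c/\beta\), the Pythagorean inequality on the convex set \(\{q\geq\kappa+c/n\}\) and Lemma \ref{lem:rate} give
\[
nI(f\|f_0)\geq nI(f_n^*\|f_0)+nI(f\|f_n^*)\geq vc+dc/\beta.
\]
In both cases \(nI(f\|f_0)\geq\theta c\). Since \(q(f)\geq\kappa\), Lemma \ref{lem:rate} also gives \(I(f\|f_0)\geq\delta:=\kappa^2/(2L^2)\). Hence, for any \(\epsilon\in(0,1)\),
\[
nI(f\|f_0)\geq(1-\epsilon)\theta c+\epsilon\delta n.
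\]
If \(t_I=k\), some window ending at \(k\) satisfies this inequality. A union bound over lengths and types yields
\[
P_\infty(t_I=k)\leq\alpha:=e^{-(1-\epsilon)\theta c}\sum_{n\geq1}(n+1)^me^{-\epsilon\delta n}
\]
for every \(k\). Thus \(E_\infty t_I\geq\int_0^{1/\alpha}(1-\alpha x)\,dx=1/(2\alpha)\). The series is finite and does not depend on \(c\), and \(\epsilon\) is arbitrary.
\end{proof}

Under \eqref{eq:long} we may take \(\beta=\kappa/(1-\rho)\) and \(d=c^D\). Then \(d/\beta\geq2\kappa/L^2\), because \((2-\rho)^2\geq4(1-\rho)\). So \eqref{eq:claimarl} becomes true, under its original hypothesis, once its exponent is capped at \(w(\kappa/(1-\rho))\).

\subsection{Worst average detection delay}
The first assertion below is \cite[Theorem 5]{network}, without the need to let \(\rho\to0\).

\begin{theorem}\label{thm:wadd}
If \eqref{eq:short} holds for a fixed \(\rho>0\), then, as \(c\to\infty\),
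\[
\WADD(t_I)\leq(2+o(1))\,c/\uq.
\]
If \(c_n^D=0\) for all \(n\), the factor \(2\) can be replaced by \(1\).
\end{theorem}
\begin{proof}
Let \(N=\lceil c/\uq+c^{2/3}\rceil\), which is at most \((1+\rho)c/\uq\) for large \(c\). Call a block of \(N\) post-change samples \emph{good} if its score is at least \(c\). By \eqref{eq:drift}, a block of type \(\hat f\) has score at least \(N\uq-NL\|\hat f-f_1\|_1\). Also \(E\|\hat f-f_1\|_1\leq\sum_a\sqrt{f_1(a)/N}\leq\sqrt{m/N}\). By Markov's inequality, whatever \(f_1\) is, a block is good with probability at least
\[
p=1-\frac{L\sqrt{mN}}{N\uq-c}=1-o(1).
\]
Every good block contains a crossing: if none occurs before its last sample, the block is one of the windows considered at that time.

Fix \(s\geq t_1-1\) and condition on \(X_1^s\). With probability at least \(p\), the first crossing \(\sigma\) after \(s\) satisfies \(\sigma\leq s+N\). Suppose it is a reset. Since \(\sigma\) is a stopping time, the next \(N\) samples form a good block with conditional probability at least \(p\). The first crossing in such a block uses a window of length at most \(N\), so it is an alarm by \eqref{eq:short}.

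Thus, whatever the past, each successive stretch of \(2N\) post-change samples contains an alarm with probability at least \(p^2\). Therefore
\[
\WADD(t_I)\leq2N\sum_{i\geq0}(1-p^2)^i=2N/p^2.
\]
If all \(c_n^D\) vanish, every crossing is an alarm. One block then suffices, and \(\WADD(t_I)\leq N/p\).
\end{proof}

Together the two theorems give the main result.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:short}. In each case below, \(c\) can be chosen so that \(\ARL(t_I)\geq\gamma\) and the stated bound holds as \(\gamma\to\infty\).
\begin{enumerate}
\item For any remaining thresholds, and \(\theta\geq v\) as in Theorem \ref{thm:arl},
\begin{equation}\label{eq:main}
\WADD(t_I)\leq\frac{(2+o(1))\log\gamma}{\uq\,\theta}.
\end{equation}
In particular, the NIPT is asymptotically optimal up to a multiplicative constant.
\item If \(c_n^D=0\) for all \(n\), then \eqref{eq:claim} holds, and indeed
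\[
\WADD(t_I)\leq\frac{(1+o(1))\log\gamma}{\uq\,v}.
\]
\item If \(c_n^D\geq2\kappa\uq/L^2\) for all \(n>(1+\rho)c/\uq\), and
\begin{equation}\label{eq:condition}
w(\uq)\geq v^*+2\kappa/L^2,
\end{equation}
then \eqref{eq:claim} holds as \(\gamma\to\infty\) and then \(\rho\to0\).
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{thm:arl}, some \(c=(1+o(1))\log\gamma/\theta\) gives \(\ARL(t_I)\geq\gamma\). Substituting it in Theorem \ref{thm:wadd} proves the displayed bounds of cases 1 and 2. The latter implies \eqref{eq:claim}, since the maximum \(v\) of \(v^*\) and \(2\kappa/L^2\) is at least their average.

In case 3, apply \eqref{eq:main} with \(\beta=\uq/(1+\rho)\) and \(d=2\kappa\uq/L^2\). Then \(v+d/\beta\geq v^*+2\kappa/L^2\), and \(w(\beta)\to w(\uq)\) as \(\rho\to0\) by compactness (Appendix \ref{app:w}).
\end{proof}

For linear \(q\), case 2 is the classical tradeoff for an ordinary CUSUM. Case 3 keeps the second stage. When \(\kappa<\uq\), it includes thresholds satisfying both \eqref{eq:short} and \eqref{eq:long}: use one large constant \(c^D\) for all \(n>(1+\rho)c/\uq\). Condition \eqref{eq:condition} holds for all sufficiently small \(\kappa\) if \(E_\infty h(X_1)=0\), as is the case for means (Appendix \ref{app:w}). The next section shows that it cannot be dropped.

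\section{A Numerical Counterexample}
Take one sensor with alphabet \(\{-1,1\}\), let \(f_0\) be uniform, and let \(q\) be the mean, so that \(L=1\). Let \(\uq_1=1\), so that every post-change sample equals \(1\). Choose \(\kappa=1/3\). Then \(\uq=2/3>\kappa\), as \cite{network} requires. With \(h(a)=a\) and \(x=e^{2v^*/3}\), the equation in \eqref{eq:vstar} reads \(x+x^{-2}=2\). Hence
\[
v^*=\tfrac32\log\tfrac{1+\sqrt5}{2}\approx0.722.
\]

\begin{proposition}\label{prop:example}
In this example, suppose that \eqref{eq:short} holds and that \(c_n^D=c^D>0\) for all sufficiently large \(n\). Let \(r=\lceil3c/2\rceil\), with \(c\) so large that \(4\leq r\leq(1+\rho)c/\uq\). Then
\[
\ARL(t_I)\leq2^{r+2},\qquad\WADD(t_I)\geq2r-1.
\]
\end{proposition}
\begin{proof}[Sketch of proof]
Starting from an empty window, \(r\) consecutive ones raise an alarm, and the test gets such a start at least once every four samples on average. For the delay, a long pre-change history with mean close to \(\kappa\) turns the first crossing after the change into a reset. The full proof is in Appendix \ref{app:example}.
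\end{proof}

The run length exponent is therefore at most \(\frac32\log2\approx1.040\), whereas \eqref{eq:claimarl} asserts \(v^*+\frac23\approx1.388\). Moreover, \(\ARL(t_I)\geq\gamma\) forces
\begin{equation}\label{eq:lower}
\WADD(t_I)\geq\frac{2\log\gamma}{\log2}-5.
\end{equation}
The coefficient of \(\log\gamma\) is about \(2.885\) here and about \(2.161\) in \eqref{eq:claim}. So \eqref{eq:claimarl} and \eqref{eq:claim} both fail for \emph{every} choice of thresholds satisfying \eqref{eq:short} and \eqref{eq:long}. After subtracting \(1/3\) from each letter, the example also applies to Theorem 4 and Corollary 9 of the preprint \cite{outlier}.

The error occurs in the proof of \cite[Theorem 2]{network}, where the probability that the crossing window is short, given the crossing time, is bounded by a deviation inequality for unconditioned samples. That window was selected because it crosses, so the inequality does not apply. The cost of crossing is thereby counted twice, once as \(v^*\) and once as \(2\kappa/L^2\).

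The corrected bound is exact in this example. Here \(w(\uq)=\frac32\log2\), so with the thresholds of case 3 the coefficient in \eqref{eq:main} tends to \(2/\log2\) as \(\rho\to0\), matching \eqref{eq:lower}. With the second stage switched off, case 2 gives a coefficient of about \(2.078\).

\section{Conclusion}
A union bound over types and a two block argument suffice to prove that the NIPT is asymptotically optimal up to a constant. The constant stated in \cite{network} does not hold in general, and \eqref{eq:main} replaces it. The original constant remains valid without the second stage, or with it in case 3 of Corollary \ref{cor:main}.

Sargun and Koksal have proposed tightening their delay bound as future work. Proposition \ref{prop:example} shows that its factor \(2\) cannot be lowered under their threshold conditions. We have not determined the exact constant for every concave statistic and every threshold sequence.

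\appendices
\section{Properties of \(w\)}\label{app:w}
\subsection{Left continuity}
The function \(w\) is nondecreasing. Let \(\beta_i\uparrow\beta\), and suppose that \(w(\beta_i)<b<\infty\) for all \(i\). Choose \(g_i\) with \(q(g_i)-\kappa\geq\beta_i\) and \(I(g_i\|f_0)\leq b(q(g_i)-\kappa)\). A subsequence converges to a distribution \(g\). Since \(q\) is continuous and \(I(\cdot\|f_0)\) is lower semicontinuous, \(q(g)-\kappa\geq\beta\) and \(I(g\|f_0)\leq b(q(g)-\kappa)\). Thus \(w(\beta)\leq b\), which proves \(w(\beta_i)\to w(\beta)\).

\subsection{Condition \eqref{eq:condition} for small \(\kappa\)}
If \(q(f)-\kappa\geq\uq\), Lemma \ref{lem:rate} gives \(I(f\|f_0)/(q(f)-\kappa)\geq q(f)/(2L^2)\). Hence \(w(\uq)\geq\min_j\uq_j/(2L^2)\) for every \(\kappa\), and it suffices to show that \(v^*\to0\) as \(\kappa\to0\).

Fix \(h\) with \(E_\infty h(X_1)=0\). If \(v^*\) exists, then \(h(X_1)\) is not almost surely zero, so \(E_\infty e^{uh(X_1)}>1\) for each \(u>0\). For fixed \(u\) and small \(\kappa\), it follows that \(\phi(u):=E_\infty e^{u(h(X_1)-\kappa)}>1\). But \(\phi\) is convex with \(\phi(0)=\phi(v^*)=1\), so \(v^*<u\).

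\section{Proof of Proposition \ref{prop:example}}\label{app:example}
Let \(W_0=0\) and \(W_k=\frac32\sum_{i\leq k}(X_i-\frac13)\). This walk moves by \(+1\) on the letter \(1\) and by \(-2\) on the letter \(-1\). The window \(X_{l+1}^k\) has score \(\frac23(W_k-W_l)\), which is at least \(c\) exactly when \(W_k-W_l\geq r\).

\subsection{Run length}
As in the classical analysis of CUSUM \cite{page}, cut time into cycles at the strict record minima of \(W\). Under \(P_\infty\) the cycles are independent and identically distributed. Let \(\ell\) be the length of the first. The walk has drift \(-\frac12\) and is at least \(-2\) up to time \(\ell\). Optional stopping gives \(\frac12E_\infty\min(\ell,k)\leq2\) for all \(k\), so \(E_\infty\ell\leq4\).

A cycle begins with \(r\) ones with probability \(2^{-r}\). Along such a run, the unique window of largest score starts at the first sample of the cycle, because the walk has just left a strict record minimum. The \(r\)th one therefore produces a crossing with window length \(r\), which is an alarm by \eqref{eq:short}. The index of the first such cycle is geometric with mean \(2^r\). By Wald's equation, \(E_\infty t_I\leq2^rE_\infty\ell\leq2^{r+2}\).

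\subsection{Delay}
Let the pre-change history be the letter \(1\) followed by \(M\) copies of \((1,1,-1)\). It has positive probability. Along it, \(W_k\in\{1,2,3\}\) for \(k\geq1\), and the last value is \(1\). There is no crossing, since \(r\geq4\).

After the change all samples equal \(1\), so the first crossing comes \(r-1\) samples later. As \(W_0\) is the unique minimum of the walk, the selected window is the whole sequence, of length \(n=3M+r\). Keep \(c\) fixed and let \(M\to\infty\). The type \(f\) of this window has \(f(1)\to\frac23\). The projection \(f_n^*\) has mean \(\frac13+\frac cn\), so \(f_n^*(1)\to\frac23\) as well. Hence \(I(f\|f_n^*)\to0\), and for large \(M\) the crossing is a reset.

The next crossing needs \(r\) more samples. The delay after this history is thus at least \(2r-1\). \hfill\(\square\)

\end{document}
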